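# The thermodynamic limit of the planar Assignment Problem: one tree for every exponent $p>1$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the optimal matching of two families of uniform random points in a bounded convex planar domain, with cost $|x-y|^p$ and $p>1$, together with the spanning tree that Caracciolo, Sicuro and Sportiello attach to it. We prove that both have a local limit around a typical matched pair, once the two families are recentred separately and an explicit area-preserving stretch is applied. The limit depends neither on $p$ nor on the domain, and it is unchanged if, with equally many points in the two families, the boundary acts as a reservoir. It is the weighted Uniform Spanning Tree of the unique stationary, asymptotically undistorted Laguerre diagram with Poisson sites and independent exponential cell areas. This tree is non-crossing and one-ended. If one first takes the local limit and then zooms out, its infinite branch converges to whole-plane $\mathrm{SLE}_2$.

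## 1. Introduction

### 1.1. A summary of results

Fix $p>1$ and a bounded convex domain $\Omega\subset\mathbb R^2$ of area $1$. Put $N=n+1$ and $\Omega_n=\sqrt N\,\Omega$. Draw *sites* $x_0,\dots,x_n$ and points $y_1,\dots,y_n$ independently and uniformly in $\Omega_n$. Let $M_k$ be the optimal matching, for the cost $|x-y|^p$, that leaves out $x_k$. Thus $M_0$ solves the usual Random Euclidean Assignment Problem.

Caracciolo, Sicuro and Sportiello [1] proved that $H=\bigcup_kM_k$ is a tree in which every $y_j$ has degree two. Regarding each $y_j$ as an edge gives a spanning tree $\bar H$ on the sites, which we root at $x_0$. The edge from $x_i$ to its parent carries the partner $y(x_i)$ of $x_i$ in $M_0$. The branch from $x_i$ to the root is the chain of reassignments caused by replacing $x_i$ with $x_0$.

Matched points are much farther apart than neighbouring sites, which obstructs a naive thermodynamic limit. It is suggested in [1] that $\bar H$ may nevertheless converge to a canonical random tree. We prove this and identify the tree. For $v\neq0$, let $S(v)$ be the linear map that multiplies lengths by $(p-1)^{1/4}$ along $v$ and by $(p-1)^{-1/4}$ across $v$.

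1. *The limit object.* Give the points of a unit Poisson process independent exponential masses. There is exactly one stationary Laguerre diagram with these sites and these cell areas that is undistorted at large scales (Theorem 4.4). Take the spanning tree of its adjacency graph, with weights equal to wall length divided by distance between sites, and put a uniform point on each selected wall.

2. *Convergence and universality.* Choose a uniform pair $(x,y)$ of $M_0$. Centre the sites at $x$, centre the other family at $y$, and apply $S(x-y)$ to both. Then $M_0$ and $\bar H$ converge locally to the object above (Theorem 5.1). In particular the abstract trees $H$ and $\bar H$ have Benjamini–Schramm limits that do not depend on $p$ or $\Omega$. The limit is the same in the reservoir setting of [1] with $n$ points of each kind (Theorem 5.2).

3. *Conformal invariance.* The infinite branch of the limit tree scales to whole-plane $\mathrm{SLE}_2$ (Theorem 6.2). Hence, for every $p>1$, the chain of reassignments converges to $\mathrm{SLE}_2$ in the stretched coordinates, when $n\to\infty$ first and the observation scale grows afterwards.

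The order of limits in the third result is a real restriction. We prove nothing about $\bar H$ at the scale of the whole domain, which is the subject of the two main conjectures of [1], and nothing about $p\le1$.

### 1.2. A perspective from Statistical Mechanics and Optimal Transport

For independent costs, the local limit of the optimal matching is the basis of Aldous's solution of the model [2]. In the plane, most work concerns the total cost. It begins with the logarithmic anomaly of Ajtai, Komlós and Tusnády [3] and continues with sharp asymptotics [4, 5, 6].

Much less is known about the infinite-volume state. Huesmann and Sturm [7] construct a unique optimal coupling of Lebesgue measure with a Poisson process when the cost per unit volume is finite, which excludes our case. Huesmann, Mattesini and Otto [8] show that no stationary locally optimal Poisson matching exists in the plane for $p>1$. The closest positive result we know is due to Goldman, Huesmann and Otto [9]. At $p=2$ they prove quantitative bounds for Lebesgue-to-Poisson transport after subtracting a divergent shift, and obtain an infinite-volume coupling by compactness. Here we obtain uniqueness and full convergence, for two discrete families and every $p>1$.

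The anomaly is itself the cause of universality. Since the displacement is large and nearly constant on microscopic scales, the points feel only the second-order expansion of the cost. This also explains why the limit is non-crossing for all $p>1$, although finite instances can cross whenever $p\ne2$ [1].

Several of our tools have precedents. We use the simultaneous Hungarian gauge of [1] as a set of coordinates. A change of variables to dual potentials, combined with the matrix-tree theorem, was used by Mordant [10] for independent costs. That the Jacobian of the cell areas is a graph Laplacian is standard in semi-discrete transport [11]. Our rigidity argument uses the trace–determinant inequality, as in the Knothe–Gromov proof of the isoperimetric inequality, and our uniqueness argument is modelled on Minkowski's [12]. Random walks with the weights above are studied in [13] and the works cited there, under the assumption that each site lies in its own cell, which fails here. The final passage to $\mathrm{SLE}_2$ uses the extension by Yadin and Yehudayoff [14] of the theorem of Lawler, Schramm and Werner [15].

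## 2. The matching tree at fixed Hungarian gauge

### 2.1. Cells and walls

Write $h(u)=|u|^p$, $\hat u=u/|u|$ and $K=\max\{p-1,(p-1)^{-1}\}$. We denote discs by $B(z,R)$ and put $B_R=B(0,R)$. For $v\ne0$,
$$D^2h(v)=s(v)A(v),\qquad s(v)=p\sqrt{p-1}\,|v|^{p-2},\qquad A(v)=S(v)^2,$$
and $\det A(v)=1$.

Given distinct sites in $\overline\Omega_n$, put $W_i(y)=h(x_i-y)$ and
$$g_{ik}(y)=\nabla(W_i-W_k)(y)=\Big(\int_0^1D^2h\big(x_i-y+t(x_k-x_i)\big)\,dt\Big)(x_k-x_i).$$
The integral converges because $p>1$. It is positive definite, and the ratio of its eigenvalues is at most $K$. Hence the continuous field $g_{ik}$ never vanishes, and
$$\hat g_{ik}\cdot(x_k-x_i)\ge |x_k-x_i|/K.\tag{2.1}$$
If $x_i-y$ and $x_k-y$ are both $v+o(|v|)$, then
$$g_{ik}(y)=s(v)\big(A(v)+o(1)\big)(x_k-x_i).\tag{2.2}$$
At $p=2$ we have $s=2$ and $A=\mathrm{Id}$, and (2.2) is exact without any condition.

**Definition 2.1** (Cells and walls). Let a real number $\lambda_i$ be attached to each site. The *cell* $L_i$ is the set of $y\in\overline\Omega_n$ at which $i$ minimises $k\mapsto W_k(y)-\lambda_k$. Its area is $m_i$. We call $(x_i,y)$ a *contact pair* if $y\in L_i$.

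The *wall* $F_{ik}$ is the set of $y\in\Omega_n$ at which the minimisers are exactly $i$ and $k$. Let $\sigma_{ik}$ be arc length on $F_{ik}$ divided by $|g_{ik}|$. Its total mass $c_{ik}$ is the *conductance* of $\{i,k\}$.

Ties lie on finitely many $C^1$ curves. Elsewhere we set $T(y)=x_i$ for $y\in L_i$. For $p\ne2$ we do not assume that cells are convex or connected.

### 2.2. An exact law

The random costs are almost surely generic, because $W_i(y_j)-W_k(y_j)$ has no atoms. By [1, Section 3], there are then numbers $\lambda_i,\mu_j$ such that $W_i(y_j)\ge\lambda_i+\mu_j$, with equality exactly on the edges of $H$. We normalise this gauge by $\lambda_0=0$. The point $y_e$ carried by an edge $e$ of $\bar H$ then lies on the wall $F_e$.

A *weighted spanning tree* is a spanning tree chosen with probability proportional to $\prod_e c_e$.

**Theorem 2.2.** *The vector $(m_0,\dots,m_n)$ is independent of the sites and uniform on the simplex $\{m_i>0,\ \sum m_i=N\}$. Given the sites and $\lambda$, the tree $\bar H$ is the weighted spanning tree. Given also $\bar H$, the points $y_e$ are independent, with laws $\sigma_e/c_e$.*

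*Proof.* Fix the sites. Let $\tau=(e_1,\dots,e_n)$ be a spanning tree with labelled edges. For $e_j=\{i,k\}$ with $i<k$, put $t_j=W_i(y_j)-W_k(y_j)$. The equations $\lambda_i-\lambda_k=t_j$ and $\lambda_0=0$ have a unique solution $\lambda^\tau$, and the map $t\mapsto\lambda^\tau$ has determinant $\pm1$.

Almost surely, $H$ is the subdivision of $\tau$ if and only if $y_j\in F_{e_j}(\lambda^\tau)$ for every $j$. Necessity is the gauge property. For sufficiency, root $\tau$ at $k$ and match each $y_j$ to the endpoint of $e_j$ farther from $k$. This matching has zero reduced cost, so it is $M_k$. The union over $k$ is the subdivision of $\tau$.

The coarea formula, applied to each $y_j$, now shows that on this event the law of $(\lambda,y_1,\dots,y_n)$ is
$$N^{-n}\,d\lambda_1\cdots d\lambda_n\prod_j\sigma_{e_j}(dy_j).$$
This proves the two conditional statements. It also shows that $\lambda$ has density $n!\,N^{-n}J(\lambda)$, where $J$ is the sum of $\prod_ec_e$ over all spanning trees.

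By (2.1), the map $\lambda\mapsto(m_1,\dots,m_n)$ is Lipschitz. If only $\lambda_k$ varies and $i\ne k$, the coarea formula gives $m_i=\int_{\lambda_k}^\infty c_{ik}\,d\lambda_k'$. Hence $\partial m_i/\partial\lambda_k=-c_{ik}$ almost everywhere. Since $\sum_i m_i$ is constant, the Jacobian matrix is the reduced Laplacian. Its determinant is $J$ by the matrix-tree theorem.

Every point $m$ of the open simplex is attained. Indeed, the function
$$\sum_im_i\lambda_i+\int_{\Omega_n}\min_i(W_i-\lambda_i)$$
is at most $C+\sum_im_i(\lambda_i-\max_k\lambda_k)$. It therefore has a maximum, where its partial derivatives $m_i-|L_i|$ vanish.

By the area formula, $(m_1,\dots,m_n)$ has density at least $n!\,N^{-n}$ on a simplex of volume $N^n/n!$. It is therefore uniform. ∎

Thus $(m_i)$ has the law of $N$ independent exponential variables, rescaled to have sum $N$. In particular
$$\mathbb P(m_i\le t)\le t,\qquad \mathbb E\,m_i^2\le2.\tag{2.3}$$

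## 3. Geometry of the cells

### 3.1. Three deterministic bounds

Let $\omega(z,R)$ be the diameter of the set of sites whose cells meet $B(z,R)$, and put
$$\theta_i=\sum_k\int(x_k-x_i)\cdot g_{ik}\,d\sigma_{ik}.$$

**Lemma 3.1.** *The following hold for any finite set of sites in $\overline\Omega_n$ and any $\lambda$.*

*(a) If $(x,y)$ and $(x',y')$ are contact pairs, and $\xi=x'-x$ and $\eta=y'-y$ are nonzero, then $|\hat\xi+\hat\eta|\ge1/K$.*

*(b) $T$ has bounded variation, $|DT|\le K\operatorname{div}T$ as measures, and $\operatorname{div}T(\Omega_n)\le2N$. In particular $\sum_i\theta_i\le4N$.*

*(c) If $B(z,2R)\subset\Omega_n$, then $\omega(z,R)\le4K^2R^{-1}\operatorname{div}T(B(z,2R))$.*

*Proof.* (a) Let $x=x_i$ and $x'=x_k$. The function $W_i-W_k$ is at most $\lambda_i-\lambda_k$ at $y$ and at least $\lambda_i-\lambda_k$ at $y'$. Hence
$$g_{ik}\cdot\eta\ge0\quad\text{at some point of }[y,y'].\tag{3.1}$$
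At that point, (2.1) gives $\hat g_{ik}\cdot(\hat\xi+\hat\eta)\ge1/K$.

(b) Cells are finite intersections of sets of finite perimeter, so $T$ has bounded variation. For fixed $\lambda_i-\lambda_k$, the triple tie between $i,k,l$ has zero length for all but countably many values of $\lambda_l-\lambda_i$. So, for almost every $\lambda$, the measure $DT$ is carried by the walls. On $F_{ik}$ its density with respect to arc length is $(x_k-x_i)\otimes\hat g_{ik}$, and (2.1) gives the first inequality.

If $\nu$ is the outer normal, convexity gives $(T(y)-y)\cdot\nu\le0$ on $\partial\Omega_n$. Hence
$$\operatorname{div}T(\Omega_n)=\int_{\partial\Omega_n}T\cdot\nu\le\int_{\partial\Omega_n}y\cdot\nu=2N.$$
Both inequalities are preserved by $L^1$ limits, so they hold for every $\lambda$. The walls carry divergence $\frac12\sum_i\theta_i$.

(c) Put $V=|DT|(B(z,2R))/R$. By slicing, $T$ has variation at most $V$ on some circle of centre $z$ and radius in $(R,2R)$. The set of contact pairs is closed, so there is a point $a$ such that every point of this circle is in contact with a site within distance $V$ of $a$.

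Let $(x,y)$ be a contact pair with $y\in B(z,R)$ and $|x-a|>V$. Choose $y'$ on the circle so that $y'-y$ is a positive multiple of $x-a$, and let $x'$ be a site as above for $y'$. Then $|\hat\xi+\hat\eta|\le2V/|x-a|$, so (a) gives $|x-a|\le2KV$. Thus $\omega(z,R)\le4KV$, and (b) concludes. ∎

From now on the sites and the gauge are random, and $Z$ is an independent uniform point of $\Omega_n$. By (b) and Fubini's theorem,
$$\mathbb E\operatorname{div}T\big(B(Z,R)\cap\Omega_n\big)\le2\pi R^2.\tag{3.2}$$
By (c), $\omega(Z,R)/R$ is therefore tight whenever $R=o(\sqrt n)$.

When we extract a subsequence along which countably many tight quantities converge in law, we use Skorokhod's representation to make the convergence almost sure.

### 3.2. Matched points are far apart

We use the following theorem of [8].

> *Let $p>1$. There is no translation-invariant perfect matching between two independent unit Poisson processes in the plane such that no permutation of finitely many partners lowers the cost $\sum|x-y|^p$.*

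Whether the matching is also assumed ergodic makes no difference, by ergodic decomposition.

**Lemma 3.2.** *$|T(Z)-Z|\to\infty$ in probability.*

*Proof.* Suppose that $\mathbb P(|T(Z)-Z|\le C)\ge\delta>0$ along a subsequence. Translate both families by $-Z$, and regard $M_0$ as a point process in $\mathbb R^4$. Extract a joint limit of the two families, of $M_0$, of $|T(Z)-Z|\in[0,\infty]$, and of $\omega(Z,R)$ for $R\in\mathbb N$.

We obtain a partial matching of two independent unit Poisson processes that no finite permutation improves. It is translation-invariant, because $Z+t$ and $Z$ have asymptotically the same law in total variation.

The pairs of $M_0$ are contact pairs, and the limits of $\omega(Z,R)$ are finite. So, with probability at least $\delta$, every point of the second process is matched. Condition on this invariant event. By ergodicity the two processes keep their joint law. By mass transport the matched sites have intensity one, so all sites are matched. This contradicts the quoted theorem. ∎

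### 3.3. The transport is locally a translation

Call a point $z$ that is not a tie *$(\varepsilon,R)$-good* if:

- $\overline{B(z,R)}\subset\Omega_n$;
- $|(x-y)-(T(z)-z)|\le\varepsilon R$ for every contact pair with $|y-z|\le R$;
- $|T(z)-z|\ge R/\varepsilon$, a condition we impose only if $p\ne2$.

The next proposition is the central estimate. It uses the exact constant in (3.2).

**Proposition 3.3.** *For every $\varepsilon>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P\big(Z\text{ is not }(\varepsilon,R)\text{-good}\big)=0.$$

*Proof.* Put $v=T(Z)-Z$. If the claim fails, we can choose $R\to\infty$ and $n\to\infty$ so that the probability stays bounded below, $R=o(\sqrt n)$, and, by Lemma 3.2, $R/|v|\to0$ in probability. The first and third conditions then hold with probability tending to one. Define
$$U_n(u)=\frac{T(Z+Ru)-T(Z)}R,\qquad \rho_n=R^{-2}\sum_im_i\,\delta_{(x_i-T(Z))/R}.$$

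Let $x_j=T(Z)$. Given the sites and the gauge, the index $j$ is chosen with probability $m_j/N$. By Theorem 2.2, the sites remain independent and uniform given $m$ and $j$. By (2.3), $m_j$ and $N^{-1}\sum m_i^2$ are tight. Conditioning also on $x_j$ and applying Chebyshev's inequality, we find that $\rho_n$ converges vaguely in probability to Lebesgue measure.

By Lemma 3.1 and (3.2), the supremum and the variation of $U_n$ on each disc are tight. Pass to a subsequence along which $A(v)\to A$, $U_n\to U$ in $L^1_{\rm loc}$, and $\omega(Z,rR)/R$ converges for each $r\in\mathbb N$. The limit has three properties.

First, $AU$ is the gradient of a convex function $w$. Indeed, by (2.2) the function
$$u\mapsto\frac1{s(v)R^2}\max_i\big[(W_j-\lambda_j)-(W_i-\lambda_i)\big](Z+Ru)$$
has gradient $(A+o(1))U_n$, locally uniformly, so $AU$ is a gradient. It is monotone by (3.1) and (2.2).

Second, $U_n$ pushes Lebesgue measure on any fixed disc to a measure bounded by $\rho_n$. Hence $U$ pushes Lebesgue measure to a measure bounded by Lebesgue measure. As $\det A=1$, this gives $|\partial w(B)|\ge|B|$ for every closed disc $B$. By Alexandrov's theorem, for almost every $u$,
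$$\partial w(B(u,r))\subset\nabla w(u)+D^2w(u)B_r+B_{o(r)}\qquad(r\to0).$$
So the pointwise Hessian satisfies $\det D^2w\ge1$ almost everywhere.

Third, (3.2) and Fatou's lemma give $\mathbb E\operatorname{div}U(B_r)\le2\pi r^2$ for every $r$.

The matrix $A^{-1}D^2w$ is similar to a nonnegative symmetric matrix, and its determinant is at least $1$. Its trace is therefore at least $2$, with equality only for the identity. The singular part of the distributional Hessian is nonnegative, and adds positive divergence unless it vanishes. The third property thus forces $DU=\mathrm{Id}$, that is, $U(u)=u+a$ for some $a$.

It remains to pass from $L^1$ convergence to all contact pairs. Rescale these pairs as in the definition of $U_n$. Those with $|y|\le1$ remain bounded, by the bound on $\omega$. Suppose that some of them converge to $(x,y)$ with $d=x-y-a\ne0$. By $L^1_{\rm loc}$ convergence, other contact pairs converge to $(y+d/2+a,\ y+d/2)$. The differences converge to $\xi=-d/2$ and $\eta=d/2$, contradicting Lemma 3.1(a).

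Hence $x-y\to a$ uniformly over these pairs. The pair $(0,0)$ shows that $a=0$. So the second condition also holds with probability tending to one, a contradiction. ∎

We now move the observer to the plane of the sites. Let $O$ be an independent uniform point of $\Omega_n$, and let $x_*$ be the nearest site. Let $z_*$ be the lexicographically smallest point of its cell, and put $v=x_*-z_*$. We use the coordinates
$$\xi=x-O,\qquad\eta=y-O+v,$$
so that $x-y=v+\xi-\eta$. Let $D_n(R)$ be the supremum of $|\xi-\eta|$ over contact pairs with $\min(|\xi|,|\eta|)\le R$.

**Corollary 3.4.** *For every $\varepsilon>0$,*
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb P(D_n(R)>\varepsilon R)=0.$$
*In particular $D_n(R)$ is tight for each $R$. Each fixed disc in the coordinate $\eta$ lies in the domain with probability tending to one. If $p\ne2$, then $|v|\to\infty$ in probability.*

*Proof.* Take $\varepsilon<1/(4K)$ and let $z$ be $(\varepsilon,R)$-good. We first show that every contact pair with $|x-T(z)|\le R/2$ has $|y-z|\le R$. Translate the two planes so that $T(z)$ and $z$ are their origins, and suppose that $|y|>R$. Let $y'$ be the point of $[x,y]$ with $|y'|=R$. It is in contact with a site $x'$ such that $|x'-y'|\le\varepsilon R$. The unit vectors along $x'-x$ and $y'-y$ then have a sum of length at most $4\varepsilon$, contradicting Lemma 3.1(a).

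Next let $\mathcal B$ be the set of cells containing no $(\varepsilon,4R)$-good point, and let $\delta$ be the probability that $Z$ is not such a point. These cells have expected total area at most $\delta N$. Separating those of area at most $\sqrt\delta$ and using (2.3), we get $\mathbb E|\mathcal B|\le2\sqrt\delta N$. Hence, for every $r$, the cell of $x_*$ lies in $\mathcal B$ with probability at most
$$\mathbb P(|x_*-O|>r)+2\pi r^2\sqrt\delta.$$
By Proposition 3.3, this is small when $r$, then $R$, then $n$ are large.

Finally, suppose that the cell of $x_*$ contains an $(\varepsilon,4R)$-good point $z$, and that $|x_*-O|\le R$. The first paragraph gives $|z-z_*|\le4\varepsilon R$. It also shows that every pair in the definition of $D_n(R)$ has $|y-z|\le4R$. Thus $D_n(R)\le8\varepsilon R$. The disc $|\eta|\le R$ lies in the domain, and for $p\ne2$ we have $|v|\ge4R/\varepsilon-4\varepsilon R$. ∎

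## 4. A Laguerre diagram on the whole plane

### 4.1. Uniqueness

Let $X\subset\mathbb R^2$ be locally finite, with no three points collinear. A *Laguerre diagram* on $X$ is a locally finite tiling of the plane by compact polygons of positive area, of the form
$$L_x=\{y:\ x\cdot y-a_x\ge x'\cdot y-a_{x'}\text{ for all }x'\in X\}.$$
Adding two of these inequalities gives
$$(x'-x)\cdot(y'-y)\ge0\qquad(y\in L_x,\ y'\in L_{x'}).\tag{4.1}$$

We identify two diagrams if they differ by a common translation of the cells, the sites being kept fixed. The *shape* of a cell is its class modulo translations. The sites and shapes determine the diagram. Indeed, the neighbour of $L_x$ across a side with outer normal $\nu$ belongs to the only other site on $x+\mathbb R_+\nu$, and the two cells share that entire side.

**Definition 4.1** (Admissible diagram). A random Laguerre diagram is *admissible* if:

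1. $\Pi=\{(x,|L_x|)\}$ is a unit Poisson process with independent exponential marks of mean one;
2. the sites, marked by the shapes of their cells, form a stationary process;
3. $D(R)/R\to0$ in probability, where $D(R)=\sup\{|x-y|:y\in L_x,\ \min(|x|,|y|)\le R\}$.

The third condition is what we mean by "undistorted". It does not depend on the translate chosen for the cells.

**Lemma 4.2.** *All admissible diagrams have the same law, and an admissible diagram is almost surely a function of $\Pi$.*

*Proof.* Couple two admissible diagrams $L,L'$ so that they have the same $\Pi$ and are conditionally independent given $\Pi$. The sites marked by both shapes are stationary. Put $m_x=|L_x|=|L'_x|$ and $P_x=\frac12(L_x+L'_x)$. The Brunn–Minkowski inequality gives $|P_x|\ge m_x$, with equality only if $L_x$ and $L_x'$ are translates [12].

The sets $P_x$ also satisfy (4.1). Any two are therefore separated by a line and have disjoint interiors. Consequently
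$$\sum_{|x|\le R}(|P_x|-m_x)\le\pi\big(R+D(R)+D'(R)\big)^2-\sum_{|x|\le R}m_x=o(R^2)$$
in probability.

The variables $R^{-2}\sum_{|x|\le R}\min(1,|P_x|-m_x)$, for $R\ge1$, are uniformly integrable. By stationarity their mean does not depend on $R$, so it is zero. Hence all shapes agree and $L=L'$. Applying this to two conditionally independent copies of one diagram proves the second claim. ∎

### 4.2. Existence

If the cells of $x$ and $x'$ share a side $F_e$, we call $e=\{x,x'\}$ an edge and set
$$|e|=|x-x'|,\qquad c_e=\frac{|F_e|}{|e|},\qquad\theta_x=\sum_{e\ni x}c_e|e|^2.$$

**Proposition 4.3.** *Use the coordinates of Corollary 3.4, and apply $S(v)$ to both planes. Every subsequence has a further subsequence along which $A(v)$ converges to a matrix $A$, and the sites and cells converge to a diagram that is admissible conditionally on any event of positive probability for $A$.*

*Each cell remains bounded, and its indicator converges almost everywhere. The image of each measure $s(v)\sigma_e$ converges weakly to arc length on $F_e$ divided by $|e|$, or to zero if $e$ is not a limiting edge. The limiting measure $\sum_x\theta_x\delta_x$ has intensity at most $4$.*

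*Proof.* Number the sites by their distance from $O$. By Theorem 2.2, the process $\{(\xi_i,m_i)\}$ converges to the marked Poisson process. Express the functions
$$\ell_i=s(v)^{-1}\big[(W_*-\lambda_*)-(W_i-\lambda_i)\big]$$
in the coordinate $\eta$. The cell $L_i$ is the set where $\ell_i$ is maximal. By (2.2) and Corollary 3.4,
$$\nabla\ell_i=A(v)(\xi_i-\xi_*)+o(1)$$
locally uniformly. Moreover $\ell_i\le0$ at $z_*$, and $\ell_i\ge0$ on $L_i$, whose distance from $z_*$ is tight. So $\ell_i(0)$ is tight.

Extract a joint limit of $A(v)$, the marked sites, the values $\ell_i(0)$, and $D_n(R)$ for $R\in\mathbb N$. Each $\ell_i$ then converges in $C^1_{\rm loc}$ to an affine function of slope $A(\xi_i-\xi_*)$.

The bounds on $D_n$ confine each cell to a fixed disc, and allow only a fixed finite set of cells to meet any given disc. The indicators of the cells therefore converge off the limiting tie lines. The limiting cells are compact polygons with the limiting areas, and they form a locally finite tiling.

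On each disc, the curve $\{\ell_i=\ell_k\}$ converges in $C^1$ to a line. No three limiting sites are collinear, so the limit of every other $\ell_j-\ell_i$ has just one zero on that line. Dominated convergence now gives the convergence of $s(v)\sigma_{ik}$, which is arc length on $F_{ik}$ divided by $|\nabla(\ell_k-\ell_i)|$.

Put $S=A^{1/2}$. Since $\eta\cdot A\xi=S\eta\cdot S\xi$, applying $S$ turns the limit into a Laguerre diagram. Arc length divided by the norm of the gradient is invariant under linear changes of coordinates of determinant one, so the wall measures take the stated form. Also $\theta_i\to\sum_{e\ni x}c_e|e|^2$, where $x$ is the corresponding limiting site. Lemma 3.1(b) and Fatou's lemma give the intensity bound.

It remains to check admissibility. Replacing $O$ by $O+t$ changes its law by $o(1)$ in total variation. By Corollary 3.4 it changes $v$ by a tight amount, and hence $A(v)$ by $o(1)$. So, before $S$ is applied, the limit is stationary conditionally on $A$. The marked Poisson process is ergodic, and is therefore independent of $A$. As $\det S=1$, its image under $S$ has the same law and is still independent of $A$. This gives the first two conditions of Definition 4.1. The third follows from Corollary 3.4. ∎

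Combining the last two statements gives our first main result.

**Theorem 4.4.** *There is a unique admissible law. The diagram is a function of $\Pi$, its law is ergodic and rotation-invariant, and $\sum_x\theta_x\delta_x$ has intensity at most $4$. Every limit in Proposition 4.3 has this law and is independent of $A$.*

*Proof.* Existence, uniqueness and the intensity bound are Proposition 4.3 and Lemma 4.2. Ergodicity is inherited from $\Pi$. Rotating an admissible diagram gives an admissible diagram, and so does conditioning the limit on an event for $A$. Neither operation can therefore change the law. ∎

### 4.3. The limit tree

Let $\mathcal G$ be the adjacency graph of the admissible diagram, with conductances $c_e$. Its planar dual $\mathcal G^*$ is the graph of corners and sides, with conductances $1/c_e$.

We use the following standard facts [16, 17].

- On the edges of a finite connected subgraph, the weighted spanning tree of a larger network is stochastically between the wired and free spanning trees of that subgraph.
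- On a recurrent network, the wired and free limits coincide and give a single spanning tree.
- In a locally finite plane network with bounded faces, the edges absent from the free forest form the wired forest of the dual.

**Proposition 4.5.** *Almost surely, the straight-line drawing of $\mathcal G$ is non-crossing, $\mathcal G$ and $\mathcal G^*$ are recurrent, and the weighted spanning tree $\mathcal T$ of $\mathcal G$ has one end.*

*Proof.* Let $e,e'$ be edges with no common site, and take $y,y'$ in the relative interiors of their sides. Inequality (4.1) is strict for all $x\in e$ and $x'\in e'$, so a line separates the two segments. This is the separation argument of [1].

Choose deterministic $R_j\to\infty$ with $D(R_j)/R_j\to0$ almost surely, and let $f_j(u)=(1-|u|/R_j)_+$. Evaluate $f_j$ on sites for $\mathcal G$, and on corners for $\mathcal G^*$. Since $|F_e|^2/c_e=c_e|e|^2$, both Dirichlet energies are eventually at most
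$$R_j^{-2}\sum_{|x|\le2R_j}\theta_x.$$
By Fatou's lemma this is almost surely bounded along a subsequence.

The functions $f_j$ have finite support and tend to $1$ pointwise, so along that subsequence their gradients tend weakly to zero. If either network had a unit flow of finite energy from a vertex $a$ to infinity, pairing it with these gradients would give $f_j(a)\to0$. So both networks are recurrent.

The sides not crossed by $\mathcal T$ therefore form a connected spanning subgraph of $\mathcal G^*$. A doubly infinite path of $\mathcal T$, drawn through the cells, would disconnect it. Hence $\mathcal T$ has one end, as in [16]. ∎

Each site $x$ now has a *parent*, the next site on its path to infinity. Let its *partner* $y(x)$ be a uniform point on the side between their cells, chosen independently for different sites. Denote by $\mathcal H$ the Palm version of this configuration, with a site at the origin and the cells translated so that $y(0)=0$.

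## 5. The local limit of the matching tree

We encode a configuration by marking each site with its partner, its parent and the finite set of its children. *Local convergence* means convergence of these marked point processes, against bounded continuous test functions with compact support in the position of the site.

### 5.1. The case of one extra site

**Theorem 5.1.** *Let $p>1$, and let $\Omega$ be bounded and convex. Let $I$ be uniform in $\{1,\dots,n\}$, and put $S_n=S(x_I-y(x_I))$. Apply*
$$x\mapsto S_n(x-x_I),\qquad y\mapsto S_n\big(y-y(x_I)\big)$$
*to the sites and to their partners, respectively. The resulting configuration converges locally in law to $\mathcal H$, and is asymptotically independent of $S_n$.*

*In particular, $\bar H$ and $H$, rooted at $x_I$, converge as rooted graphs to $\mathcal T$ and its subdivision.*

*Proof.* Work first around $O$, along a subsequence given by Proposition 4.3. Multiplying all conductances by $s(v)$ does not change the law of the weighted spanning tree. After this multiplication every conductance converges, and the possible neighbours of a given site stay in a fixed finite set.

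Let $E$ be a finite set of pairs of sites, and let $V$ be a finite connected set in $\mathcal G$ containing their endpoints. By Theorem 2.2, the conditional probability that $E\subset\bar H$ lies between its wired and free values on $V$. These are continuous functions of finitely many conductances. Let $n\to\infty$, and then let $V$ exhaust $\mathcal G$. By recurrence, both bounds tend to the probability that $E\subset\mathcal T$.

So the unoriented trees converge. By Theorem 2.2 and the convergence of the wall measures, the points on their edges converge jointly with them.

Removing an edge of $\mathcal T$ leaves exactly one finite component. For large $n$, this is also a component of $\bar H$ with that edge removed. With probability tending to one it does not contain $x_0$, since $|x_0-O|\to\infty$. Thus parents and partners converge as well. For each fixed site near $O$, the vector $x-y(x)$ differs from $v$ by a bounded amount, so $S(x-y(x))-S(v)\to0$.

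Finally, let $\Phi_i$ be a bounded continuous functional of the normalised configuration seen from $x_i$ and of the normalising matrix. If $\chi$ is a continuous probability density with compact support, then
$$\mathbb E\,\Phi_I=\mathbb E\sum_{i\ge1}\chi(x_i-O)\Phi_i+o(1).$$
The sums are uniformly integrable. By Campbell's formula, their expectations converge to the corresponding Palm expectation. By Theorem 4.4, the limiting configuration has the law of $\mathcal H$ and is independent of the matrix, whatever the subsequence. ∎

*Remark.* At $p=2$ no stretch is applied. If $\Omega$ is a disc, the direction of $x_I-y(x_I)$ is uniform by symmetry. The unstretched configuration then converges for every $p>1$, to $S(u)^{-1}\mathcal H$ with $u$ an independent uniform unit vector.

### 5.2. The case of a reservoir

Now take sites $x_1,\dots,x_n$ and points $y_1,\dots,y_n$ independently and uniformly in $\Omega_n$. Any point $z$ may be left unmatched at cost $b(z)=\operatorname{dist}(z,\partial\Omega_n)^p$. Let $M_0$ be the optimum with all points present, and $M_i$ the optimum without $x_i$. The partner $y(x_i)$ is taken from $M_0$. The parent of $x_i$ is the site that receives $y(x_i)$ in $M_i$, when these exist.

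**Theorem 5.2.** *For $p>1$ and bounded convex $\Omega$, the conclusions of Theorem 5.1 also hold in this setting, with the same limit.*

*Proof.* We first establish the counterpart of Theorem 2.2, with the sites fixed. Add a vertex $\partial$ with $W_\partial=b$ and $\lambda_\partial=0$, and define its cell and walls as before.

The nearest-boundary-point map $\pi$ is the gradient of a convex function, so it has bounded variation. Also $(\pi-x_i)\cdot\nabla(W_i-b)$ is bounded below by a positive constant almost everywhere. Integrating $\pi-x_i$ by parts against a truncation of $W_i-b$ shows that $\{|W_i-b-t|\le\delta\}$ has area $O(\delta)$, uniformly in $t$. Hence the cell areas are again Lipschitz in $\lambda$, and all the optima are almost surely unique.

A *certificate* consists of:

- a set $Q\subset\{1,\dots,n\}$, and a gauge with $\lambda_i=b(x_i)$ on $Q$ and $\lambda_i<b(x_i)$ elsewhere;
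- a spanning forest on $\{1,\dots,n,\partial\}$ whose roots are $Q\cup\{\partial\}$;
- a labelling of its $n-|Q|$ edges by distinct points $y_j$, each on the wall of its edge, with the other $|Q|$ points in $L_\partial$.

Given a certificate, match each non-root site to the label of its parent edge and leave the rest unmatched. This attains the lower bound
$$\sum_i\lambda_i+\sum_j\min_k\big(W_k(y_j)-\lambda_k\big),$$
where the minimum includes $\partial$. So it is $M_0$. Shifting the labels along the branch of $x_i$ attains the corresponding bound without $x_i$, and gives $M_i$. The optima thus determine the certificate, so there is almost surely at most one.

Let $J_Q$ be the determinant of the Laplacian restricted to the non-root sites. The coarea formula gives certificates with root set $Q$ the measure
$$n!\,N^{-n}\,\frac{m_\partial^{|Q|}}{|Q|!}\,J_Q\prod_{i\notin Q}d\lambda_i.$$
Given $\lambda$, the forest and its labels are distributed as in Theorem 2.2, with $Q\cup\{\partial\}$ wired together.

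Choose $(u_i)_{i\in Q}$ uniformly in $\{u_i>0,\ \sum u_i<m_\partial\}$, a set of volume $m_\partial^{|Q|}/|Q|!$, and put $u_i=0$ elsewhere. Set $t_i=\lambda_i+u_i$ and $\tilde m_i=m_i+u_i$. The map $t\mapsto\tilde m$ is Lipschitz with Jacobian $J_Q$, and $t$ has density $n!\,N^{-n}J_Q$ where $\sum\tilde m_i<N$.

Every positive vector $\tilde m$ with sum less than $N$ is attained: maximise $\sum\tilde m_i\lambda_i+\int\min_k(W_k-\lambda_k)$ subject to $\lambda_i\le b(x_i)$. By the area formula, certificates have total probability at least one. So a certificate exists almost surely, and $\tilde m$ is uniform on this simplex, independently of the sites.

The rest of the proof requires three adjustments.

First, regard every boundary point as a site with gauge zero. The proofs of Lemma 3.1(a) and (c) are unchanged. Part (b) follows by approximating the boundary by finite sets and taking an $L^1$ limit.

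Second, the optimal cost is at most that of the best perfect matching. By the law of large numbers, its mean is $o(n^{1+p/2})$. Each site of $Q$ at distance at least $\delta\sqrt n$ from the boundary costs at least $\delta^pn^{p/2}$. Letting $\delta\to0$ after $n\to\infty$ gives $\mathbb E|Q|=o(n)$. By Cauchy–Schwarz and (2.3) applied to $\tilde m$, it follows that $\mathbb E\sum(\tilde m_i-m_i)=o(n)$ and $\mathbb E\,m_\partial=o(n)$.

Third, up to $o(1)$ in total variation, $T(Z)$ is therefore a site chosen with weights $\tilde m_i$. In particular its distance from the boundary is of order $\sqrt n$. By Lemma 3.1(c), with probability tending to one no boundary site is in contact with the discs used in Lemma 3.2 and Proposition 3.3. Those proofs apply, with $\tilde m_i\ge m_i$ in the definition of $\rho_n$. The count of bad cells in Corollary 3.4 gains only the term $\mathbb E|Q|$.

With probability tending to one, no site in a fixed disc around $O$ belongs to $Q$, so $m_i=\tilde m_i$ there. The proofs of Proposition 4.3 and Theorem 5.1 now apply, with $Q\cup\{\partial\}$ in place of the root. ∎

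## 6. The infinite branch and $\mathrm{SLE}_2$

In this section $\mathcal G$ has its Palm law.

**Lemma 6.1.** *For almost every $\mathcal G$, the random walk from the origin with conductances $c_e$ converges under rescaling to planar Brownian motion, up to time parametrisation.*

*Proof.* Run the walk in continuous time, with jump rates $c_e$. It does not explode, because it is recurrent. It has no drift, because
$$\sum_{x'}c_{xx'}(x'-x)=\int_{\partial L_x}\nu=0.$$

The rates are symmetric, so by mass transport the environment seen from the walker is stationary. It is ergodic by Theorem 4.4 and the connectedness of $\mathcal G$. The covariance rate $\Sigma=\sum_xc_{0x}\,x\otimes x$ satisfies $\mathbb E\operatorname{tr}\Sigma\le4$. By rotation invariance, $\mathbb E\Sigma$ is a positive multiple of the identity.

Apply the ergodic theorem to $\Sigma$, and to $\sum_xc_{0x}|x|^2\mathbf 1_{|x|>k}$ for $k\in\mathbb N$. For almost every environment, this gives convergence of the rescaled predictable covariance and Lindeberg's condition. The martingale invariance principle [18, Chapter VIII] concludes. ∎

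We use [14, Theorem 1.1] in the following form.

> *Consider an irreducible walk on a graph drawn in the plane with non-crossing straight edges, with a vertex at $0$ and finitely many vertices in each compact set. Suppose that the rescaled walk from $0$, stopped on leaving the unit disc, converges to Brownian motion up to parametrisation. Then the loop-erasure of its reversal converges, uniformly up to parametrisation, to radial $\mathrm{SLE}_2$ from a uniform boundary point to $0$.*

Reversal and loop-erasure commute in law [19, Lemma 7.2.1]. The proof only rearranges the steps of a path, so it applies to weighted walks.

Whole-plane $\mathrm{SLE}_2$, traced from the origin, is the limit of reversed radial $\mathrm{SLE}_2$ in large discs. Accordingly, we say that curves $\gamma_r$ from the origin *converge to whole-plane $\mathrm{SLE}_2$* if the following holds for every $\varepsilon>0$, all large $M$, and all $r$ large in terms of $\varepsilon$ and $M$. One can couple $\gamma_r$ with reversed radial $\mathrm{SLE}_2$ in $B_M$ so that, with probability at least $1-\varepsilon$, the part of $\gamma_r$ before it leaves $B_1$ is within distance $\varepsilon$ of an initial arc of that curve, uniformly up to parametrisation.

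**Theorem 6.2.** *Let $\gamma$ be the infinite branch of $\mathcal T$ from the origin. For almost every $\mathcal G$, the curves $\gamma/r$ converge to whole-plane $\mathrm{SLE}_2$ as $r\to\infty$.*

*Proof.* Let $\mathcal T_R$ be the spanning tree with all sites outside $B_R$ wired together, and let $\gamma^R$ be its branch from the origin. By Wilson's algorithm [17], $\gamma^R$ is a loop-erased walk. By Proposition 4.5, Lemma 6.1 and the quoted theorem, $\gamma^{Mr}/r$ converges to reversed radial $\mathrm{SLE}_2$ in $B_M$. It remains to compare $\gamma$ and $\gamma^{Mr}$ up to their first exit from $B_r$.

Brownian motion started at distance $\sqrt M$ from the origin crosses of order $\log M$ dyadic annuli before leaving $\{2<|u|<M/2\}$. In each annulus it has a fixed positive chance of closely following a prescribed self-crossing loop around the origin. In that case every sufficiently close curve also separates the origin from infinity.

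Take $M$ large, and use Lemma 6.1 and the Markov property at the exit from $B_{\sqrt Mr}$. For all large $r$, we obtain a site $z$ from which the walk, with probability at least $1-\varepsilon/3$, separates $0$ from infinity before leaving $B_{Mr}\setminus B_r$.

For $R\ge Mr$, run Wilson's algorithm first from $0$ and then from $z$. Edges do not cross. So, with probability at least $1-\varepsilon/3$, the second branch joins $\gamma^R$ at a site of $B_{Mr}\setminus B_r$. On this event the tree path from $0$ to $z$ avoids the wired vertex, and agrees with $\gamma^R$ up to the first exit from $B_r$.

As $R\to\infty$, the oriented trees $\mathcal T_R$ converge locally to $\mathcal T$, because $\mathcal T$ has one end. So, with probability at least $1-\varepsilon/3$, the path from $0$ to $z$ in $\mathcal T$ agrees with $\gamma$ up to the first exit from $B_r$.

By stochastic domination, couple the trees so that $\mathcal T$ contains every edge of $\mathcal T_{Mr}$ with both endpoints in $B_{Mr}$. When both events occur, the two paths from $0$ to $z$ coincide. Hence the initial parts of $\gamma$ and $\gamma^{Mr}$ agree with probability at least $1-2\varepsilon/3$. ∎

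**Corollary 6.3.** *In the setting of Theorem 5.1 or 5.2, let $\Gamma_n$ be the branch of $\bar H$ from $x_I$ to the root. For every $p>1$, the curve $r^{-1}S_n(\Gamma_n-x_I)$ converges to whole-plane $\mathrm{SLE}_2$ when first $n\to\infty$ and then $r\to\infty$.*

*Proof.* For fixed $r$, local convergence gives convergence of the branch up to its first exit from $B_r$, since almost surely no limiting site lies on $\partial B_r$. Now apply Theorem 6.2. ∎

*Remark.* For $p\ne2$ the stretch cannot be replaced by a rotation aligning $x_I-y(x_I)$ with a fixed axis. Otherwise whole-plane $\mathrm{SLE}_2$ would be invariant under a nontrivial stretch. By iteration and scaling, it would then be invariant under $(u_1,u_2)\mapsto(\delta u_1,u_2)$ for arbitrarily small $\delta$. An unbounded rotation-invariant curve almost surely leaves the strip $|u_2|<1$. So the exit point of the compressed curve from the unit disc would concentrate at $(0,\pm1)$, whereas it must be uniform.
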